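\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rn}{R^\ell_{\mathrm{nys}}}
\newcommand{\Ph}{\widehat P}
\newcommand{\St}{\widetilde\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

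\title{Excess Risk and Optimal Subsample Size of Nystr\"om Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nystr\"om kernel principal component analysis looks for $\ell$ components in the span of $m$ landmarks drawn uniformly from $n$ observations. The known guarantee for this method is a multiple of the optimal reconstruction error, and so does not measure what the approximation costs. We prove an oracle inequality with leading constant one for every bounded kernel, in which the cost of the landmarks is an explicit function of the spectrum. For every spectrum specified up to a factor of two, this function is also a worst-case lower bound, up to universal constants, once $m$ is of the order of the inverse of the $\ell$-th eigenvalue or larger. For eigenvalues of order $j^{-\alpha}$, the worst-case relative excess error has exact order $(\ell^\alpha/n)^{1/2}+(\ell^\alpha/m)^{2-1/\alpha}$. Hence $\ell^\alpha(n/\ell^\alpha)^{\alpha/(4\alpha-2)}$ landmarks are necessary and sufficient for minimax optimality. We also determine the worst-case total error for all $m$.
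\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}
Principal component analysis summarizes a random vector by its projection onto the directions of largest variance. Kernel PCA (KPCA) \citep{SSM} does the same for the feature vector $k(\cdot,X)$ in a reproducing kernel Hilbert space (RKHS), and thereby finds nonlinear structure in $X$. If the covariance operator $\Sigma$ of this vector has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the best $\ell$-dimensional summary has reconstruction error $R^\ell=\sum_{j>\ell}\lambda_j$.

Given $n$ observations, empirical KPCA (EKPCA) works with the full $n\times n$ Gram matrix. The Nystr\"om method \citep{WS} avoids this by confining the components to the span of $m$ randomly chosen observations, called landmarks. The resulting method, NY-EKPCA, takes $O(nm^2)$ operations. Its error $\Rn$ was analyzed by \citet{SS}. For a kernel bounded by $\kappa$, their main theorem gives, with probability at least $1-11\delta$,
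\begin{equation}\label{eq:old}
\Rn\le 6\cN_\Sigma(t)(\lambda_{\ell+1}+9t)+\frac{32\kappa\log(2/\delta)}{n},
\qquad \cN_\Sigma(t)=\sum_j\frac{\lambda_j}{\lambda_j+t},
\end{equation}
under conditions that include $t\le\lambda_1$ and $m\ge\frac{140\kappa}{t}\log\frac8{t\delta}$.

The right side of \eqref{eq:old} is at least $6R^\ell$, however large $m$ and $n$ are. Moreover, a bound of the same form holds for EKPCA run on the landmarks alone, so \eqref{eq:old} shows no benefit from the other $n-m$ observations. To learn what subsampling costs, one has to study the excess error $\Rn-R^\ell$. This is the subject of the present paper.

\subsection{Contributions}
\noindent\emph{(i)} Theorem~\ref{thm:main} shows that $\E\Rn\le R^\ell+13\,\cS(\kappa/n)+78\,\cL(64\kappa/m)$ for explicit functions $\cS$ and $\cL$ of the spectrum, and gives a high-probability version. The main novelty is the landmark term $\cL$, for which we prove a matching lower bound that applies to every method confined to the span of the landmarks.

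\noindent\emph{(ii)} Theorem~\ref{thm:total} shows that the worst-case total error for a given spectrum is $R^\ell+\sum_j\lambda_je^{-m\lambda_j/\kappa}+\tr(\Sigma)/n$, up to universal constants in front and in the exponent. It implies \eqref{eq:old} up to a constant, without the factor $\log(1/t)$ in the condition on $m$.

\noindent\emph{(iii)} Corollary~\ref{cor:poly} finds the exact order of the excess error under the polynomial decay assumed by \citet{SS}, and with it the number of landmarks needed for minimax optimality. For fixed $\ell$ this number is $n^{\alpha/(4\alpha-2)}$, which lies strictly between $n^{1/4}$ and $n^{1/2}$.

\subsection{Related Work}
The reconstruction error of EKPCA was studied by \citet{ST}, \citet{BBZ} and \citet{RCR13}. For sub-Gaussian data, \citet{RW} and \citet{MW} prove excess risk bounds and oracle inequalities, and \citet{Wahl} proves lower bounds in the Gaussian model. Our term $\cS$ comes from the representation of the excess risk used by \citet{RW}, and the argument for it is of a standard kind.

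For the Nystr\"om method, \eqref{eq:old} extends the uncentered result of \citet{SSRR}. \citet{Hal} gives a confidence bound for the empirical reconstruction error. \citet{HOL} bound the error of PCA on the landmarks alone by a multiple of a spectral tail plus a remainder. \citet{Sch} relates the Nystr\"om trace error of a fixed landmark set to its alignment with the leading eigenfunctions. The usual tool for random landmarks is the operator norm bound of \citet{RCR15}. In our problem it would give a landmark term $\ell\kappa\log(m)/m$, which is too large by a power of $m$ under polynomial decay.

The closest precedent for our rate is \citet{CSRR}, where the exponent $2-1/\alpha$ appears, with logarithmic factors, in an upper bound for Nystr\"om mean embeddings. Like them, and like \citet{DRVW}, we apply a residual projector to the error of a Monte Carlo estimate. To control that projector we use the recursion of the randomized Kaczmarz and least-mean-squares algorithms \citep{SV,BM}. To our knowledge, its decomposition over spectral scales in Lemma~\ref{lem:key} and the lower bound construction in Section~\ref{sec:lower} are new.

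\section{Definitions and Notation}
For $x,y$ in a Hilbert space, $x\otimes y$ is the operator $z\mapsto\ip yz x$, and $\preceq$ is the positive semidefinite order. All projectors are orthogonal, and $P_V$ is the projector onto $V$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\kappa$ and on the parameters of the eigenvalue decay.

\section{Kernel PCA and its Variations}
\begin{assumption}\label{as}
$\Hk$ is a separable RKHS on a second countable space, with a continuous kernel satisfying $\sup_xk(x,x)\le\kappa$.
\end{assumption}

\subsection{Kernel PCA in the Population and Sample}
Let $X,X_1,\dots,X_n$ be i.i.d.\ with law $\Pb$. Put $\Phi(x)=k(\cdot,x)$, $m_\Pb=\E\Phi(X)$ and
\[
\Sigma=\E\big[(\Phi(X)-m_\Pb)\otimes(\Phi(X)-m_\Pb)\big]=\sum_j\lambda_j\,\phi_j\otimes\phi_j .
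\]
Sums over $j$ run over the positive eigenvalues, which need not be simple, and $\tr\Sigma\le\kappa$. Fix $\ell\ge1$ with $\lambda_\ell>0$. KPCA uses the projector $P_*=\sum_{j\le\ell}\phi_j\otimes\phi_j$. EKPCA replaces $m_\Pb$ and $\Sigma$ by $\widehat m_\Pb=\frac1n\sum_i\Phi(X_i)$ and
\[
\widehat\Sigma=\frac1{2n(n-1)}\sum_{i\ne j}(\Phi(X_i)-\Phi(X_j))\otimes(\Phi(X_i)-\Phi(X_j)).
\]
By an \emph{estimator} we mean a data-dependent projector $P$ of rank at most $\ell$. As in \citet{SS}, its reconstruction error is
\begin{equation}\label{eq:R}
R(P)=\E_X\big\|(\Phi(X)-m_\Pb)-P(\Phi(X)-\widehat m_\Pb)\big\|^2
=R^\ell+\cE(P)+\|P(\widehat m_\Pb-m_\Pb)\|^2,
\end{equation}
where $\cE(P)=\tr((P_*-P)\Sigma)\ge0$.

\subsection{Approximate Kernel PCA using the Nystr\"om Method}
Let $2\le m\le n$, and draw $m$ landmarks uniformly without replacement from the sample. By exchangeability we may take them to be $X_1,\dots,X_m$. Set
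\[
\bar\Hk_m=\spn\{\Phi(X_i)-\Phi(X_j):i,j\le m\}\ \subseteq\ \Hk_m=\spn\{\Phi(X_i):i\le m\}.
\]
NY-EKPCA returns a measurable maximizer $\Ph$ of $\tr(P\widehat\Sigma)$ among projectors of rank at most $\ell$ with range in $V=\bar\Hk_m$, and $\Rn=R(\Ph)$. All our results also hold for $V=\Hk_m$. The case $m=n$ is EKPCA.

\section{Computational vs.\ Statistical Trade-off: Main Results}
Let $\lambda_0=\infty$ and $\mu=(\lambda_\ell+\lambda_{\ell+1})/2$. Define
\[
\tau(s)=\sum_{j:\lambda_j\le s}\lambda_j,\qquad
\cK(x)=\min_{p\in\{0,\dots,\ell\}}\Big\{\ell-p+\frac{x}{\lambda_p}\Big\},
\]
and
\[
\cL(t)=t\sup_{s>0}e^{-s/t}\cK(\tau(s)),\qquad
\cM(t)=\sum_j\lambda_je^{-\lambda_j/t},\qquad
\cS(u)=\sum_j\frac{u\lambda_j}{|\lambda_j-\mu|\vee\sqrt{u\lambda_j}}.
\]
The function $\cK$ is concave and nondecreasing with $\cK(0)=0$, hence subadditive. Both $\cL$ and $\cM$ are nondecreasing. Since $e^{-s/t}\tau(s)\le\cM(t)$ for all $s$,
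\begin{equation}\label{eq:simple}
\tau(t)\le e\cM(t),\qquad \cL(t)\le t\Big(\ell\wedge\frac{\cM(t)}{\lambda_\ell}\Big).
\end{equation}
All lower bounds below use the linear kernel on the ball of radius $\sqrt\kappa$ in a separable infinite-dimensional Hilbert space. This kernel satisfies Assumption~\ref{as}.

\subsection{Reconstruction error in $\Hk$-norm}
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds. For $\delta\in(0,1)$ let $q=\lceil\log(8/\delta)\rceil$.
\begin{itemize}
\item[(i)] For all $2\le m\le n$,
\[
\E\Rn\le\sum_{j>\ell}\lambda_j+13\,\cS\Big(\frac\kappa n\Big)+78\,\cL\Big(\frac{64\kappa}m\Big).
\]
\item[(ii)] If $n\ge\kappa q/\lambda_\ell$, then with probability at least $1-\delta$,
\[
\Rn\le\sum_{j>\ell}\lambda_j+C\,\cS\Big(\frac{\kappa q}n\Big)+C\,\cL\Big(\frac{64\kappa q}m\Big).
\]
\item[(iii)] Let $(\lambda_j)$ be any nonincreasing nonnegative sequence with $\sum_j\lambda_j\le\kappa/6$, and let $0<t\le\lambda_\ell\wedge\frac{\kappa}{12m}$. There is a distribution with exactly these eigenvalues under which every estimator $P$ with range in $\Hk_m$ satisfies
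\[
\E R(P)\ge\sum_{j>\ell}\lambda_j+\frac1{131}\Big(1-\frac{\lambda_{\ell+1}}{\lambda_\ell}\Big)\cL(t).
\]
This holds even if $P$ is chosen with knowledge of the distribution.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:band}
\emph{(i)} The formula for $\cL$ can be read as follows, with $t$ of order $\kappa/m$. A direction of variance at most $s$ can escape all landmarks with probability about $e^{-s/t}$, and such directions carry total variance $\tau(s)$. If a portion $v\le\lambda_i$ of this variance is coupled to a leading eigenfunction $\phi_i$, the landmark span tilts away from $\phi_i$ at a cost of order $tv/\lambda_i$. The function $\cK$ gives the most harmful allocation of these portions.

\emph{(ii)} The gap factor in part (iii) disappears if the eigenvalues are specified only up to a factor of two. Let $\sum_j\lambda_j\le\kappa/6$, and consider all spectra with $\lambda_j/2\le\lambda_j'\le\lambda_j$. Each has $\tau'(s)\le\tau(2s)$ and $\cK'\le2\cK$, so $\cL'(t)\le\cL(2t)$. Halving only the eigenvalues with $j>\ell$ gives $\cL'\ge\cL/2$ and a gap factor of at least $1/2$. Thus, for $m\ge\kappa/(12\lambda_\ell)$, the worst-case cost of the landmarks over this class lies between $c\,\cL(\kappa/(12m))$ and $C\cL(128\kappa/m)$, with no condition on gaps or decay.
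\end{remark}

The next theorem concerns the total error. It also covers the regime of few landmarks, and it can be compared directly with \eqref{eq:old}.

\begin{theorem}\label{thm:total}
Suppose Assumption~\ref{as} holds, and let $q$ be as above.
\begin{itemize}
\item[(i)] $\E\Rn\le C\big(R^\ell+\cM(64\kappa/m)+\tr(\Sigma)/n\big)$.
\item[(ii)] If $t>0$ and $m\ge64\kappa q/t$, then $\Rn\le C\big(R^\ell+\cM(t)+\kappa q/n\big)$ with probability at least $1-\delta$.
\item[(iii)] For every spectrum with $\sum_j\lambda_j\le\kappa/2$, there is a distribution with that spectrum under which every estimator $P$ with range in $\Hk_m$ satisfies
\[
\E R(P)\ge c\big(R^\ell+\cM(\kappa/(2m))+\tr(\Sigma)/n\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
We have $R^\ell\le(\lambda_{\ell+1}+t)\cN_\Sigma(t)$, and $\cM(t)\le t\cN_\Sigma(t)$ because $e^{-x}\le1/(1+x)$. With the kernel normalized to $\kappa=1$, the conditions for \eqref{eq:old} imply the condition in part (ii). So part (ii) contains \eqref{eq:old} up to a universal constant. The improvement can be unbounded. If $\lambda_j\asymp e^{-\gamma j}$, then $\tau(s)\lesssim s$ and $\cM(t)=t^{-1}\int_0^\infty\tau(s)e^{-s/t}\,ds\lesssim t$. Hence $\E\Rn\lesssim e^{-\gamma\ell}+1/m$, and the landmark term in Theorem~\ref{thm:main} is $O(e^{\gamma\ell}/m^2)$. The right side of \eqref{eq:old} is at least $6(\ell+1)\lambda_{\ell+1}\asymp\ell e^{-\gamma\ell}$.
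\end{remark}

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Let $\alpha>1$ and $0<\underline A<\bar A$, with $\bar A\sum_jj^{-\alpha}\le\kappa/6$. Let $\mathfrak P$ be the class of pairs $(k,\Pb)$ that satisfy Assumption~\ref{as} and $\underline Aj^{-\alpha}\le\lambda_j\le\bar Aj^{-\alpha}$ for all $j$.
\begin{itemize}
\item[(i)] For all $\ell\ge1$ and $2\le m\le n$, $\ \sup_{\mathfrak P}\E\Rn\asymp\ell^{1-\alpha}+m^{-(1-1/\alpha)}$.
\item[(ii)] There is $\ell_0=\ell_0(\alpha,\bar A/\underline A)$ such that, for $\ell\ge\ell_0$ and $\ell^\alpha\le m\le n$,
\[
\sup_{\mathfrak P}\frac{\E\Rn-R^\ell}{R^\ell}\asymp\Big(\frac{\ell^\alpha}{n}\Big)^{1/2}+\Big(\frac{\ell^\alpha}{m}\Big)^{2-1/\alpha}.
\]
The first term is a worst-case lower bound for every estimator, and the second for every estimator with range in $\Hk_m$. The condition $\ell\ge\ell_0$ is needed only for the first of these lower bounds.
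\end{itemize}
\end{corollary}

\begin{remark}
\emph{(i)} In the setting of part (ii), NY-EKPCA attains the minimax order of the excess error if and only if
\[
m\gtrsim\ell^\alpha\big(n/\ell^\alpha\big)^{\alpha/(4\alpha-2)}.
\]
For fixed $\ell$ and $\alpha=2$, this means $n^{1/3}$ landmarks and $O(n^{5/3})$ operations.

\emph{(ii)} Taking $n=m$ shows that EKPCA on the landmarks alone has worst-case relative excess error of order $(\ell^\alpha/m)^{1/2}$. With enough further observations, the exponent improves from $1/2$ to $2-1/\alpha$.

\emph{(iii)} For fixed $\ell$ and a fixed distribution in $\mathfrak P$ with $\lambda_\ell>\lambda_{\ell+1}$, we have $\cS(u)=O(u)$. The expected excess error is then $O(n^{-1}+m^{-(2-1/\alpha)})$, so $m\asymp n^{\alpha/(2\alpha-1)}$ gives the rate $1/n$.
\end{remark}

\subsection{Reconstruction error in $L^2(\Pb)$-norm}
\citet{SS} also consider the error $T(P)$ obtained by replacing the squared norm $\|f\|^2$ in the definition of $R(P)$ by $\|f-\E f(X)\|^2_{L^2(\Pb)}=\ip f{\Sigma f}$. Its optimal value is $\sum_{j>\ell}\lambda_j^2$. The next result transfers Theorem~\ref{thm:main}(ii) to this error, again with leading constant one.

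\begin{proposition}\label{prop:l2}
Every estimator satisfies
\[
0\le T(P)-\sum_{j>\ell}\lambda_j^2\le2\lambda_{\ell+1}\cE(P)+\cE(P)^2+\lambda_1\|\widehat m_\Pb-m_\Pb\|^2 .
\]
\end{proposition}

\section{Discussion}
Under polynomial decay, uniform subsampling has two thresholds. About $\ell^\alpha$ landmarks bring the error within a constant factor of the optimum. A further factor of $(n/\ell^\alpha)^{\alpha/(4\alpha-2)}$ makes the excess error minimax optimal. In the worst case, no other way of choosing components in the landmark span lowers either threshold.

Our lower bounds are worst-case statements over kernels and distributions, and a particular pair may need fewer landmarks. We do not claim that $\cS$ is sharp for every spectrum, that $\cL$ is sharp for an exactly specified spectrum with $\lambda_{\ell+1}/\lambda_\ell$ close to one, or that Proposition~\ref{prop:l2} gives optimal rates. Finally, inequality \eqref{eq:oracle} below holds for any finite-dimensional data-dependent space $V$. It therefore applies to leverage score and adaptive sampling, for which we have not determined the sharp landmark term.

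\section{Proofs}
\subsection{Preliminaries}
Put $Y_i=\Phi(X_i)-m_\Pb$, $\bar Y=\frac1n\sum_iY_i$ and $\St=\frac1n\sum_iY_i\otimes Y_i$. Then $\|Y_i\|^2\le4\kappa$ and $\E\|\bar Y\|^2=\tr(\Sigma)/n$. Almost surely, each $Y_i$ lies in the closed span of the $\phi_j$. Let $E_s=\sum_{\lambda_j>s}\phi_j\otimes\phi_j$, and for a subspace $V$ let
\[
\cD(V)=\sum_{i\le\ell}\lambda_i\dist^2(\phi_i,V).
\]
This quantity can only decrease when $V$ grows.

Let $P$ be a projector of rank at most $\ell$, and put $a_j=\|(P-P_*)\phi_j\|$. Then $a_j^2=1-\|P\phi_j\|^2$ for $j\le\ell$, and $a_j^2=\|P\phi_j\|^2$ for $j>\ell$. The rank condition gives $\sum_{j>\ell}a_j^2\le\sum_{j\le\ell}a_j^2$. Hence, as in \citet{RW}, for every $\nu\in[\lambda_{\ell+1},\lambda_\ell]$,
\begin{equation}\label{eq:curv}
\cE(P)=\sum_{j\le\ell}\lambda_ja_j^2-\sum_{j>\ell}\lambda_ja_j^2\ \ge\ \sum_j|\lambda_j-\nu|\,a_j^2 .
\end{equation}

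Let $V$ be the space over which $\Ph$ is optimized, and let $P'$ be the projector onto $\spn\{P_V\phi_i:i\le\ell\}$. The equality in \eqref{eq:curv} gives $\cE(P')\le\cD(V)$. Since $P_VP_*y$ lies in the range of $P'$,
\begin{equation}\label{eq:comp}
\|(I-P')y\|^2\le\|y-P_VP_*y\|^2\le\|(I-P_V)y\|^2+\|(I-P_*)y\|^2\qquad(y\in\Hk).
\end{equation}
Because $\frac{n-1}n\widehat\Sigma=\St-\bar Y\otimes\bar Y$, the optimality of $\Ph$ implies
\begin{equation}\label{eq:basic}
\tr\big((P'-\Ph)\St\big)\le\|\bar Y\|^2 .
\end{equation}

Finally, we call the vectors $Z_i=(\Phi(X_{2i-1})-\Phi(X_{2i}))/\sqrt2$, $i\le m/2$, the \emph{landmark differences}. They are i.i.d., they lie in $\bar\Hk_m\subseteq V$, and they satisfy $\|Z_i\|^2\le2\kappa$ and $\E[Z_i\otimes Z_i]=\Sigma$.

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}
For part (i), set $q=1$ in what follows. Let
\[
u=\frac{\kappa q}n,\qquad \Delta=\St-\Sigma,\qquad w_j=|\lambda_j-\mu|\vee\sqrt{u\lambda_j},\qquad \Xi=\sum_j\frac{\|\Delta\phi_j\|^2}{w_j}.
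\]
Whenever $w_j>|\lambda_j-\mu|$, we have $w_j=u\lambda_j/w_j$. Since $a_j\le1$, \eqref{eq:curv} gives $\sum_jw_ja_j^2\le\cE(P)+\cS(u)$. Thus every projector $P$ of rank at most $\ell$ satisfies
\[
\big|\tr((P-P_*)\Delta)\big|\le\sum_ja_j\|\Delta\phi_j\|\le\tfrac12\big(\cE(P)+\cS(u)+\Xi\big).
\]
By \eqref{eq:basic}, $\cE(\Ph)-\cE(P')\le\|\bar Y\|^2+\tr((\Ph-P')\Delta)$. Apply the last display to $\Ph$ and to $P'$, rearrange, and use \eqref{eq:R}. This gives
\begin{equation}\label{eq:oracle}
\Rn-R^\ell\le3\cD(V)+2\cS(u)+2\Xi+3\|\bar Y\|^2 .
\end{equation}

\emph{The landmark term.} Let $t=64\kappa q/m$. If $m<4q$, then $t>16\kappa$ and $\cK(\tau(t))=\cK(\tr\Sigma)\ge1$, so $\cD(V)\le\kappa\le t/e\le\cL(t)$. Otherwise put $N=\lfloor m/(4q)\rfloor\ge m/(8q)$, and form $q$ disjoint blocks of $2N$ landmark differences. Their spans $V_1,\dots,V_q\subseteq V$ are independent. Lemma~\ref{lem:key} with $b=2\kappa$ gives
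\[
\E\cD(V_i)\le26\,\cL(8\kappa/N)\le26\,\cL(t).
\]
As $\cD(V)\le\min_i\cD(V_i)$, we get $\E\cD(V)\le26\,\cL(t)$. Markov's inequality in each block also gives $\cD(V)\le26e\,\cL(t)$ with probability at least $1-e^{-q}$.

\emph{Part (i).} We have $\E\|\Delta\phi_j\|^2\le n^{-1}\E[\|Y_1\|^2\ip{Y_1}{\phi_j}^2]\le4\kappa\lambda_j/n$, so $\E\Xi\le4\cS(u)$. Since $w_j\le\kappa$, also $\E\|\bar Y\|^2\le\cS(u)$. Now take expectations in \eqref{eq:oracle}.

\emph{Part (ii).} Here $u\le\lambda_\ell$. Hence $w_\ell\le\lambda_\ell$ and $\cS(u)\ge u$. Moreover $w_j\ge u/4$ for all $j$: use $w_j\ge\sqrt{u\lambda_j}$ if $\lambda_j\ge u/4$, and $w_j\ge\mu-\lambda_j$ with $\mu\ge u/2$ otherwise. Consider $\xi_i=(w_j^{-1/2}\ip{Y_i}{\phi_j}Y_i)_j$ in the Hilbert direct sum of copies of $\Hk$. Then
\[
\Xi=\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|^2,\qquad\|\xi_i\|\le\frac{8\kappa}{\sqrt u},\qquad\E\|\xi_i\|^2\le\frac{4\kappa\cS(u)}u .
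\]
By Lemma~\ref{lem:conc}(ii) and (iii), with probability at least $1-3e^{-q}$ we have $\|\bar Y\|^2\le6u$ and $\Xi\le C(\cS(u)+u)$. Insert these bounds in \eqref{eq:oracle}. The total failure probability is at most $4e^{-q}\le\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{sec:lower}
For the linear kernel we identify $\Phi(x)$ with $x$. Let $(e_j)$ be an orthonormal basis. The distributions below are symmetric and have $\Sigma=\sum_j\lambda_je_j\otimes e_j$. If the range of $P$ lies in $\Hk_m$, then \eqref{eq:curv} with $\nu=\lambda_{\ell+1}$ gives
\[
R(P)-R^\ell\ge\sum_{i\le\ell}(\lambda_i-\lambda_{\ell+1})\dist^2(e_i,\Hk_m)\ge\Big(1-\frac{\lambda_{\ell+1}}{\lambda_\ell}\Big)\cD(\Hk_m).
\]
Since $48e<131$, it suffices to achieve $\E\cD(\Hk_m)\ge\cL(t)/(48e)$.

Choose $s>0$ with $te^{-s/t}\cK(\tau(s))\ge\cL(t)/2$. Write $\tau(s)=x_1+x_2$, where $x_1$ collects the indices $j\le\ell$ and $x_2$ the indices $j>\ell$. By subadditivity, $te^{-s/t}\cK(x_i)\ge\cL(t)/4$ for $i=1$ or for $i=2$.

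\emph{Case 1: the inequality holds for $x_1$.} Use the \emph{axis distribution}, under which $X=\pm\sqrt\kappa\,e_j$ with probability $\lambda_j/(2\kappa)$ for each sign and each $j$, and $X=0$ otherwise. Let $d$ be the number of $i\le\ell$ with $\lambda_i\le s$. Taking $p=\ell-d$ shows $\cK(x_1)\le2d$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
\[
\E\cD(\Hk_m)=\sum_{i\le\ell}\lambda_i(1-\lambda_i/\kappa)^m\ge d\,t\,e^{-2ms/\kappa}\ge d\,t\,e^{-s/t}\ge\cL(t)/8 .
\]

\emph{Case 2: the inequality holds for $x_2$.} Put $a=(s\vee t)\wedge\lambda_\ell$. Then $t\le a\le s+t$, and every eigenvalue counted in $x_2$ is at most $a$.

\emph{Step 1: allocation.} Take finitely many of the indices counted in $x_2$, with eigenvalue sum $x\ge x_2/2$. Going through them in order of decreasing eigenvalue, put them into a set $J_\ell$ until its eigenvalue sum reaches $\lambda_\ell/2$. Then fill $J_{\ell-1}$ until its sum reaches $\lambda_{\ell-1}/2$, and so on, until the indices run out or $J_1$ is complete. Sets not reached are empty.

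Let $v_i=\sum_{j\in J_i}\lambda_j$ and $\Theta=\sum_{i\le\ell}v_i/\lambda_i$. Either $J_i$ has at most one element or all its eigenvalues are below $\lambda_i/2$, so $v_i\le\lambda_i$. If all sets are complete, then $\cK(x)\le\ell\le2\Theta$. Otherwise let $J_p$ be the first set left incomplete. Then $\ell-p\le2\Theta$ and $x/\lambda_p=\sum_{i\ge p}v_i/\lambda_p\le\Theta$. In both situations,
\begin{equation}\label{eq:alloc}
\cK(x_2)\le2\cK(x)\le6\Theta .
\end{equation}

\emph{Step 2: sparse, pairwise independent indicators.} Fix $i\le\ell$ and let $N_i=1+\lfloor\lambda_i/a\rfloor\ge2$. Arrange $J_i$, in order of decreasing eigenvalue, in rows of length $N_i$, padding the last row with dummy positions. Independently in each row, draw a random subset. It equals each given subset of size one or two with probability $N_i^{-2}$, and is empty otherwise. This is possible because the assigned probabilities sum to $(N_i+1)/(2N_i)\le1$.

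Let $B_j$ indicate that $j$ is selected. Then $\E B_j=N_i^{-1}$, and $\E B_jB_{j'}=N_i^{-2}$ for $j\ne j'$. So the variables
\[
\zeta_j=\frac{1-N_iB_j}{\sqrt{N_i-1}},\qquad j\in J_i,
\]
are centered and orthonormal. The largest eigenvalue in each row after the first is at most the average of the preceding row. Hence, surely,
\begin{equation}\label{eq:sparse}
\sum_{j\in J_i}B_j\lambda_j\le2(a+v_i/N_i).
\end{equation}

\emph{Step 3: the distribution.} Let $b=\kappa/6$, and let $\pm$ denote an independent fair sign. For each $i\le\ell$, with probability $\lambda_i/b$ let $X$ be of \emph{type} $i$, meaning
\[
X=\pm\sqrt b\,\Big(e_i+\sum_{j\in J_i}\sqrt{\lambda_j/\lambda_i}\;\zeta_je_j\Big).
\]
For each $j>\ell$ outside $\bigcup_iJ_i$, with probability $\lambda_j/b$ let $X=\pm\sqrt b\,e_j$. These probabilities sum to at most one, and otherwise we set $X=0$. By Step 2, the covariance is $\sum_j\lambda_je_j\otimes e_j$. By \eqref{eq:sparse}, a point of type $i$ satisfies
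\[
\frac{\|X\|^2}b\le1+\frac{v_i}{\lambda_i(N_i-1)}+\frac{2(N_i-1)}{\lambda_i}\Big(a+\frac{v_i}{N_i}\Big)\le1+1+2+2 .
\]
Thus $\|X\|^2\le\kappa$ always.

\emph{Step 4: the landmark span is tilted.} Call $j\in J_i$ \emph{unseen} if no landmark is of type $i$ with $B_j=1$. A given landmark has that property with probability $\lambda_i/(bN_i)\le(a/b)\wedge\frac12$. So $j$ is unseen with probability at least
\[
e^{-2ma/b}\ge e^{-a/t}\ge e^{-1-s/t}.
\]
If $j\in J_i$ is unseen, then every landmark, and hence every $f\in\Hk_m$, satisfies
\[
\ip f{e_j}=\beta_j\ip f{e_i},\qquad\text{where }\beta_j=\sqrt{\frac{\lambda_j}{\lambda_i(N_i-1)}}\ge\frac{\sqrt{a\lambda_j}}{\lambda_i}.
\]
Let $\sigma_i$ be the sum of $\beta_j^2$ over the unseen $j\in J_i$. Then $\sigma_i\le1$, and
\[
\dist^2(e_i,\Hk_m)\ge\min_{y\in\mathbb R}\big\{(1-y)^2+\sigma_iy^2\big\}=\frac{\sigma_i}{1+\sigma_i}\ge\frac{\sigma_i}2 .
\]
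Multiply by $\lambda_i$, sum over $i$, take expectations and use \eqref{eq:alloc}. We obtain
\[
\E\cD(\Hk_m)\ge\frac a2\,e^{-1-s/t}\,\Theta\ge\frac{t\,e^{-s/t}\cK(x_2)}{12e}\ge\frac{\cL(t)}{48e},
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:total}}
\emph{Upper Bound.} For part (i), set $q=1$ and $t=64\kappa/m$. If $t\ge\kappa$, then $\Rn\le\tr\Sigma+\|\bar Y\|^2\le e\cM(t)+\|\bar Y\|^2$. Both claims follow, using Lemma~\ref{lem:conc}(ii) for the second.

Assume now $t<\kappa$, so that $N=\lfloor m/(4q)\rfloor\ge m/(8q)$. Take two disjoint sets $G_1,G_2$ of $2Nq$ landmark indices, each supplying $q$ blocks of $N$ landmark differences. Let $Q_a$ project onto the orthogonal complement of the differences from $G_a$. Lemma~\ref{lem:iso} applies to each block with $b=2\kappa$ and $L=0$. It gives $\E\tr(Q_a\Sigma)\le26\cM(t)$. By independence of the blocks and Markov's inequality, it also gives $\tr(Q_a\Sigma)\le26e\cM(t)$ with probability at least $1-e^{-q}$.

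We have $I-P_V\preceq Q_a$, and every index lies outside $G_1$ or outside $G_2$. Hence
\[
\tr((I-P_V)\St)\le T_1+T_2,\qquad T_a=\frac1n\sum_{i\notin G_a}\|Q_aY_i\|^2 .
\]
Put $T_3=\tr((I-P_*)\St)$ and $T_4=\tr((I-E_t)\St)$. By \eqref{eq:basic} and \eqref{eq:comp},
\[
\tr((I-\Ph)\St)\le T_1+T_2+T_3+\|\bar Y\|^2 .
\]
Apply Lemma~\ref{lem:iso} to $Y_1,\dots,Y_n$ with $b=4\kappa$, $L=q$ and $Q=I-\Ph$. With \eqref{eq:R}, this gives
\[
\Rn\le8(T_1+T_2+T_3+T_4)+\tau(t)+U+9\|\bar Y\|^2,\qquad\E U\le e^{-q}\cM(t).
\]
For $a=1,2$, conditionally on the observations in $G_a$, the summands of $T_a$ are independent and $T_a$ has mean at most $\tr(Q_a\Sigma)$. Also $\E T_3=R^\ell$ and $\E T_4=\tau(t)\le e\cM(t)$. Taking expectations proves (i).

For (ii), Lemma~\ref{lem:conc}(i) bounds each of $T_1,\dots,T_4$ by twice its (conditional) mean plus $4\kappa q/n$. Markov's inequality gives $U\le\cM(t)$, and Lemma~\ref{lem:conc}(ii) gives $\|\bar Y\|^2\le6\kappa q/n$. With the two bounds on $\tr(Q_a\Sigma)$, these are eight events, each failing with probability at most $e^{-q}\le\delta/8$.

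\emph{Lower Bound.} Use the axis distribution, and let $\varrho=\E R(P)\ge R^\ell$. If no landmark equals $\pm\sqrt\kappa\,e_j$, then $Pe_j=0$. Hence
\[
\varrho\ge\sum_j\lambda_j(1-\lambda_j/\kappa)^m\ge\cM(\kappa/(2m)).
\]
It remains to show $\tr(\Sigma)/n\le C\varrho$. Let $u=\kappa/(2n)$ and $v=\tr(E_u\Sigma)$. Then $\tr\Sigma=v+\tau(u)$, and $\tau(u)\le e\cM(u)\le e\varrho$. We may assume $v>0$, and hence $v>u$. The vector $\xi=E_u\bar Y$ satisfies
\[
\E\|\xi\|^2=\frac vn,\qquad\E\|\xi\|^4\le\frac{n\kappa v+3n^2v^2}{n^4}\le\frac{5v^2}{n^2}.
\]
H\"older's inequality therefore gives $\E\|\xi\|\ge\sqrt{v/(5n)}$. On the other hand,
\[
\|\xi\|\le\|P\bar Y\|+\|(I-E_u)\bar Y\|+\sqrt{\tr((I-P)\Sigma)}\;\|\Sigma^{-1/2}\xi\| .
\]
Since $E_u$ has rank at most $n$, we have $\E\|\Sigma^{-1/2}\xi\|^2\le1$. By the Cauchy--Schwarz inequality, $\sqrt{v/(5n)}\le(2+\sqrt e)\sqrt\varrho$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
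Comparing sums with integrals gives, uniformly over $\mathfrak P$, that $R^\ell\asymp\ell^{1-\alpha}$ and
\[
\tau(t)/e\le\cM(t)\le\sum_j(\lambda_j\wedge t)\lesssim t^{1-1/\alpha}\quad(t>0),\qquad\tau(t)\gtrsim t^{1-1/\alpha}\quad(0<t\le\kappa).
\]
Part (i) now follows from Theorem~\ref{thm:total}. We turn to part (ii).

\emph{Upper Bound.} By \eqref{eq:simple}, $\cL(t)\lesssim\ell^\alpha t^{2-1/\alpha}=\ell^{1-\alpha}(\ell^\alpha t)^{2-1/\alpha}$. In $\cS(u)$ there are $O(\ell)$ indices with $\lambda_j>\mu/2$. Each contributes at most $2u$ if $\lambda_j\ge2\mu$, and at most $\sqrt{2u\mu}$ otherwise. The remaining indices contribute at most $2u\tau(\mu)/\mu\lesssim\ell u$ in total. Hence $\cS(\kappa/n)\lesssim\ell^{1-\alpha}(\ell^\alpha/n)^{1/2}$ for $n\ge\ell^\alpha$. Apply Theorem~\ref{thm:main}(i).

\emph{Lower Bound in $m$.} Take $\lambda_j=\bar Aj^{-\alpha}$ for $j\le\ell$ and $\lambda_j=\underline Aj^{-\alpha}$ for $j>\ell$. The gap factor is at least $1-\underline A/\bar A$. Since $m\ge\ell^\alpha$, the value $t=(\bar A\wedge\frac\kappa{12})/m$ is admissible in Theorem~\ref{thm:main}(iii). Separating $p\le\ell/2$ from $p>\ell/2$ shows $\cK(x)\ge(\ell/2)\wedge(x/\lambda_{\lceil\ell/2\rceil})$. Therefore
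\[
\cL(t)\ge\frac te\,\cK(\tau(t))\gtrsim\frac1m\Big(\ell\wedge\ell^\alpha m^{-(1-1/\alpha)}\Big)=\ell^{1-\alpha}\Big(\frac{\ell^\alpha}m\Big)^{2-1/\alpha}.
\]

\emph{Lower Bound in $n$.} We use Assouad's method. Let $\nu=\frac12(\underline A+\bar A)\ell^{-\alpha}$. Choose $\beta\in(0,1/2)$, depending only on $\alpha$ and $\bar A/\underline A$, such that
\[
\underline Aj^{-\alpha}\le(1-\beta)\nu\quad\text{and}\quad(1+\beta)\nu\le\bar Aj^{-\alpha}\qquad\text{whenever }|j-\ell|\le\beta\ell .
\]
Set $\ell_0=\lceil1/\beta\rceil$, $r=\lfloor\beta\ell\rfloor$ and $\varepsilon=\beta\wedge\frac14\sqrt{\kappa/(n\nu)}$. For $\omega\in\{\pm1\}^r$, take the axis distribution with the following variances. Coordinates $j\le\ell-r$ have variance $\bar Aj^{-\alpha}$, and coordinates $j>\ell+r$ have variance $\underline Aj^{-\alpha}$. For $1\le i\le r$, coordinates $\ell+1-i$ and $\ell+i$ have variances $\nu(1+\varepsilon\omega_i)$ and $\nu(1-\varepsilon\omega_i)$. All these distributions belong to $\mathfrak P$.

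Let $z_i=\|Pe_{\ell+1-i}\|^2-\|Pe_{\ell+i}\|^2\in[-1,1]$. By \eqref{eq:curv},
\[
\cE(P)\ge\varepsilon\nu\sum_{i\le r}(1-\omega_iz_i).
\]
Two of the distributions that differ in a single $\omega_i$ have squared Hellinger distance
\[
\frac{2\nu}\kappa\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)^2\le\frac{4\varepsilon^2\nu}\kappa .
\]
So their $n$-fold products are within total variation distance $2\varepsilon\sqrt{n\nu/\kappa}\le1/2$. For uniformly random $\omega$ it follows that $\E[\omega_iz_i]\le1/2$. The average of $\E\cE(P)$ over $\omega$ is thus at least $r\varepsilon\nu/2\gtrsim\ell^{1-\alpha}(\ell^\alpha/n)^{1/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:l2}}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}(I-P)\Sigma^{1/2}$, with finite spectra padded by zeros. Expanding the square gives $T(P)=\sum_{j\ge1}\mu_j^2+\|\Sigma^{1/2}P\bar Y\|^2$. The operator differs from $\Sigma$ by an operator of rank at most $\ell$, so $d_j=\mu_j-\lambda_{\ell+j}\ge0$ by the min--max principle. Taking traces gives $\sum_{j\ge1}d_j=\cE(P)$. Hence
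\[
0\le\sum_{j\ge1}(\mu_j^2-\lambda_{\ell+j}^2)=\sum_{j\ge1}(2\lambda_{\ell+j}d_j+d_j^2)\le2\lambda_{\ell+1}\cE(P)+\cE(P)^2 .
\]
Finally, $\|\Sigma^{1/2}P\bar Y\|^2\le\lambda_1\|\bar Y\|^2$.\qed

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Bach and Moulines(2013)]{BM} Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}.
\bibitem[Blanchard et~al.(2007)]{BBZ} Blanchard, G., Bousquet, O., and Zwald, L. (2007). Statistical properties of kernel principal component analysis. \emph{Machine Learning}, 66:259--294.
\bibitem[Chatalic et~al.(2022)]{CSRR} Chatalic, A., Schreuder, N., Rudi, A., and Rosasco, L. (2022). Nystr\"om kernel mean embeddings. \emph{ICML}. arXiv:2201.13055.
\bibitem[Deshpande et~al.(2006)]{DRVW} Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247.
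\bibitem[Hallgren(2021)]{Hal} Hallgren, F. (2021). Kernel PCA with the Nystr\"om method. arXiv:2109.05578.
\bibitem[Hayakawa et~al.(2023)]{HOL} Hayakawa, S., Oberhauser, H., and Lyons, T. (2023). Sampling-based Nystr\"om approximation and kernel quadrature. \emph{ICML}. arXiv:2301.09517.
\bibitem[Milbradt and Wahl(2020)]{MW} Milbradt, C. and Wahl, M. (2020). High-probability bounds for the reconstruction error of PCA. \emph{Statist. Probab. Lett.}, 161. arXiv:1909.10787.
\bibitem[Pinelis(1994)]{Pin} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706.
\bibitem[Rei{\ss} and Wahl(2020)]{RW} Rei{\ss}, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48:1098--1123.
\bibitem[Rudi et~al.(2015)]{RCR15} Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{NeurIPS}.
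\bibitem[Rudi et~al.(2013)]{RCR13} Rudi, A., Canas, G.~D., and Rosasco, L. (2013). On the sample complexity of subspace learning. \emph{NeurIPS}.
\bibitem[Sch\"olkopf et~al.(1998)]{SSM} Sch\"olkopf, B., Smola, A., and M\"uller, K.-R. (1998). Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Computation}, 10:1299--1319.
\bibitem[Schreiber(2026)]{Sch} Schreiber, J. (2026). Spectral landmarks: Alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336.
\bibitem[Shawe-Taylor et~al.(2005)]{ST} Shawe-Taylor, J., Williams, C., Cristianini, N., and Kandola, J. (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. \emph{IEEE Trans. Inform. Theory}, 51:2510--2522.
\bibitem[Sterge and Sriperumbudur(2022)]{SS} Sterge, N. and Sriperumbudur, B. (2022). Statistical optimality and computational efficiency of Nystr\"om kernel PCA. \emph{J. Mach. Learn. Res.}, 23(337):1--32. Statements are quoted from arXiv:2105.08875.
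\bibitem[Sterge et~al.(2020)]{SSRR} Sterge, N., Sriperumbudur, B., Rosasco, L., and Rudi, A. (2020). Gain with no pain: Efficient kernel-PCA by Nystr\"om sampling. \emph{AISTATS}. arXiv:1907.05226.
\bibitem[Strohmer and Vershynin(2009)]{SV} Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278.
\bibitem[Tropp(2012)]{Tro} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
\bibitem[Wahl(2021)]{Wahl} Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
\bibitem[Williams and Seeger(2001)]{WS} Williams, C. and Seeger, M. (2001). Using the Nystr\"om method to speed up kernel machines. \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section{Technical Results}
In the first two lemmas, $Z,Z_1,Z_2,\dots$ are i.i.d.\ in $\Hk$, with $\|Z\|^2\le b$ and $\E[Z\otimes Z]=\Sigma$.

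\begin{lemma}\label{lem:key}
For every $N\ge1$, $\ \E\,\cD(\spn\{Z_1,\dots,Z_{2N}\})\le26\,\cL(4b/N)$.
\end{lemma}
\begin{proof}
We work in the closed span of the $\phi_j$, which contains $Z$ almost surely, so that $E_0=I$. Let $Q$ project onto the orthogonal complement of $Z_1,\dots,Z_N$. We first split the residual $Qy$ over spectral scales and bound each piece in two ways. We then use the other $N$ vectors for a Monte Carlo step.

\emph{Step 1: decomposition.} Put $\eta=1/(2b)$, $h=2b/N$ and $A_i=I-\eta Z_i\otimes Z_i$. Then $\eta h=1/N$, and
\begin{equation}\label{eq:A2}
\E A_i^2\preceq I-2\eta\Sigma+\eta^2b\Sigma=I-\tfrac32\eta\Sigma .
\end{equation}
For integers $r\ge0$ and $1\le i\le N$ define
\[
\Pi_{r,0}=E_{rh},\qquad\Pi_{r,i}=E_{rh}A_i\Pi_{r,i-1},\qquad W_r=\Pi_{r,N}-\Pi_{r+1,N}.
\]
Since $E_{rh}=0$ for large $r$, the $W_r$ sum to $\Pi_{0,N}=A_N\cdots A_1$. Also $QA_i=Q$ for $i\le N$, so $Q=Q\sum_rW_r$. For fixed $y$, put $g(y)=\E\|Qy\|^2$ and $g_r(y)=\E\|W_ry\|^2$. With $\gamma=(1-e^{-1/4})^{-1}$, the Cauchy--Schwarz inequality gives
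\begin{equation}\label{eq:split}
g(y)\le\gamma\sum_{r\ge0}e^{r/4}g_r(y).
\end{equation}

\emph{Step 2: a uniform bound.} For $x$ in the range of $E_{rh}$,
\begin{equation}\label{eq:contract}
\|x\|^2-\eta\ip x{\Sigma x}\le(1-r/N)\|x\|^2\le e^{-r/N}\|x\|^2 .
\end{equation}
With \eqref{eq:A2} and independence, this gives $\E\|\Pi_{r,N}y\|^2\le e^{-r}\|y\|^2$. By the triangle inequality in $L^2$,
\begin{equation}\label{eq:sup}
g_r(y)\le(1+e^{-1/2})^2e^{-r}\|y\|^2\le3e^{-r}\|y\|^2 .
\end{equation}

\emph{Step 3: an average bound.} We claim that
\begin{equation}\label{eq:avg}
\E g_r(Z)\le3e^{-r}\tau((r+1)h).
\end{equation}
Fix $r$, and write $E=E_{rh}$, $E'=E_{(r+1)h}$, $F=E-E'$ and $\rho=e^{-r/N}$. Let $Z_0$ be a further independent copy of $Z$. Put $z_i=\Pi_{r+1,i}Z_0$ and $d_i=\Pi_{r,i}Z_0-z_i$. Then $d_0=FZ_0$ and $d_N=W_rZ_0$. Since $Ed_{i-1}=d_{i-1}$ and $Fz_{i-1}=0$,
\[
d_i=EA_id_{i-1}+FA_iz_{i-1}=d_{i-1}-\eta\big[\ip{Z_i}{d_{i-1}}EZ_i+\ip{Z_i}{z_{i-1}}FZ_i\big].
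\]
Spectral projectors commute with $\Sigma$. So, given the past, the bracket has mean $E\Sigma d_{i-1}+F\Sigma z_{i-1}=\Sigma d_{i-1}$. Its squared norm is at most
\[
2b\ip{Z_i}{d_{i-1}}^2+2\|FZ_i\|^2\ip{Z_i}{z_{i-1}}^2 .
\]
Put $G_i=\E[z_i\otimes z_i]$. Expanding $\|d_i\|^2$, and using $2\eta^2b=\eta$ and \eqref{eq:contract}, we get
\begin{equation}\label{eq:rec}
\E\|d_i\|^2\le\rho\,\E\|d_{i-1}\|^2+2\eta^2\,\E\big[\|FZ\|^2\ip Z{G_{i-1}Z}\big].
\end{equation}
The linear map $\Gamma(M)=\E[E'A_1MA_1E']$ preserves the semidefinite order, and $G_i=\Gamma^i(E'\Sigma)$. By \eqref{eq:A2} and \eqref{eq:contract},
\[
\Gamma(E')\preceq E'-\tfrac32\eta E'\Sigma\preceq\rho E'-\tfrac\eta2E'\Sigma .
\]
Applying $\Gamma^i$ gives $\frac\eta2G_i\preceq\rho\Gamma^i(E')-\Gamma^{i+1}(E')$. These inequalities telescope:
\[
\frac\eta2\sum_{i=0}^{N-1}\rho^{N-1-i}G_i\preceq\rho^NE'-\Gamma^N(E')\preceq\rho^NI .
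\]
Iterating \eqref{eq:rec} now yields
\[
\E\|d_N\|^2\le\rho^N\tr(F\Sigma)+4\eta\rho^N\,\E\big[\|FZ\|^2\|Z\|^2\big]\le3e^{-r}\tr(F\Sigma).
\]
Since $\tr(F\Sigma)\le\tau((r+1)h)$, this proves \eqref{eq:avg}.

\emph{Step 4: the Monte Carlo step.} Let $V=\spn\{Z_1,\dots,Z_{2N}\}$. For $j\le\ell$ put
\[
\psi_j=\frac1{N\lambda_j}\sum_{i=N+1}^{2N}\ip{Z_i}{\phi_j}Z_i .
\]
This vector lies in $V$, has mean $\phi_j$, and is independent of $Q$. The range of $I-Q$ also lies in $V$, so $\dist(\phi_j,V)\le\|Q(\phi_j-\psi_j)\|$. Bounding the conditional variance by the second moment gives
\begin{equation}\label{eq:mc}
\E\cD(V)\le\frac1N\sum_{j\le\ell}\frac{\E[\ip Z{\phi_j}^2g(Z)]}{\lambda_j}.
\end{equation}
Consider the same sum with $g_r$ in place of $g$, and fix $p\in\{0,\dots,\ell\}$. By \eqref{eq:sup}, each term with $j>p$ is at most $3be^{-r}$. The terms with $j\le p$ sum to at most $(b/\lambda_p)\E g_r(Z)$. Using \eqref{eq:avg} and minimizing over $p$, we find
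\[
\sum_{j\le\ell}\frac{\E[\ip Z{\phi_j}^2g_r(Z)]}{\lambda_j}\le3be^{-r}\cK\big(\tau((r+1)h)\big)\le3be^{-r}e^{(r+1)/2}\,\frac{\cL(2h)}{2h}.
\]
Combining this with \eqref{eq:split} and \eqref{eq:mc} gives $\E\cD(V)\le\frac34\sqrt e\,\gamma^2\cL(2h)\le26\,\cL(4b/N)$.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $S=\frac1N\sum_{i\le N}Z_i\otimes Z_i$, $L\ge0$ and $t\ge3b(1+L)/N$. There is a random variable $U\ge0$ with $\E U\le e^{-L}\cM(t)$ such that, simultaneously for all projectors $Q$,
\[
\tr(Q\Sigma)\le8\tr(QS)+8\tr((I-E_t)S)+\tau(t)+U .
\]
In particular, if $Q$ annihilates $Z_1,\dots,Z_N$, then $\E\tr(Q\Sigma)\le26\cM(t)$.
\end{lemma}
\begin{proof}
Write $E=E_t$, and let $U$ be the sum of the positive eigenvalues of $E(\Sigma-4S)E$. Then $\tr(Q\Sigma)\le\tau(t)+4\tr(QESE)+U$. The displayed inequality follows from $\|QEz\|^2\le2\|Qz\|^2+2\|(I-E)z\|^2$.

To bound $\E U$, work on the finite-dimensional range of $E$. We use the following consequence of Lieb's concavity theorem \citep[Corollary 3.3]{Tro}. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $M$,
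\[
\E\tr\exp(H+M)\le\tr\exp(H+\log\E e^M).
\]
The matrices $B_i=(EZ_i\otimes EZ_i)/b$ satisfy $0\preceq B_i\preceq I$. Hence
\[
\log\E e^{-B_i}\preceq\E e^{-B_i}-I\preceq-(1-e^{-1})E\Sigma/b .
\]
Use $x\vee0\le e^{x-1}$, then apply the quoted inequality $N$ times. Since $1-e^{-1}-\frac14>\frac13$, we obtain
\[
\E U\le\frac{4b}{eN}\,\E\tr\exp\Big(\frac N{4b}E\Sigma-\sum_{i\le N}B_i\Big)\le\frac{4b}{eN}\sum_{\lambda_j>t}e^{-N\lambda_j/(3b)}.
\]
For $\lambda_j>t$ we have $4b/(eN)\le\lambda_j$ and $N\lambda_j/(3b)\ge L+\lambda_j/t$. Thus $\E U\le e^{-L}\cM(t)$. The last claim follows from $\E\tr((I-E)S)=\tau(t)\le e\cM(t)$ and $9e+1<26$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $q\ge1$.
\begin{itemize}
\item[(i)] If $V_i$ are finitely many independent variables in $[0,b]$, then $\sum_iV_i\le2\sum_i\E V_i+bq$ with probability at least $1-e^{-q}$.
\item[(ii)] Under Assumption~\ref{as}, $\|\bar Y\|^2\le6\kappa q/n$ with probability at least $1-e^{-q}$.
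\item[(iii)] Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_i\|\le B$ and $\E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-2e^{-q}$,
\[
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\le C\Big(\sigma\sqrt{\frac qn}+\frac{Bq}n\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply Markov's inequality to $\exp(\sum_iV_i/b)$, using $e^x\le1+2x$ on $[0,1]$. For (ii), we have $\E\|\bar Y\|\le\sqrt{\kappa/n}$, and changing one observation changes $\|\bar Y\|$ by at most $2\sqrt\kappa/n$. The bounded differences inequality gives $\|\bar Y\|\le\sqrt{\kappa/n}+\sqrt{2\kappa q/n}$ with the stated probability. Part (iii) is Bernstein's inequality in Hilbert space \citep{Pin}.
\end{proof}
\end{document}
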